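\documentclass[11pt]{amsart}
\usepackage[left=3cm, right=3cm, top=3cm, bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title[Stopping within the fluctuation of the maximum]{Stopping a log-concave process within the fluctuation of its maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We show that a finite sequence or a continuous process on $[0,1]$ with log-concave law, in particular a Gaussian one, can be stopped at expected distance at most $6\sqrt{\Var M}$ from its global maximum $M$. For continuous Gaussian Volterra processes in their Brownian filtration we determine the least $L^p$ distance up to universal constants. For Gaussian processes we also find a randomized stopping time whose reward has a lower tail bounded by the upper tail of $M$, with an optimal exponent. For the $\alpha$-Brownian bridge the least expected distance is of order $(\alpha\log\alpha)^{-1/2}$ as $\alpha\to\infty$.
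\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

Let $X=(X_t)_{t\in T}$ be a real-valued process, where either $T=\{1,\dots,n\}$, or $T=[0,1]$ and $X$ has continuous paths. Let $\F$ be a filtration to which $X$ is adapted, satisfying the usual conditions if $T=[0,1]$. With $M=\max_{t\in T}X_t$, we study the stopping problem
\begin{equation}\label{E:Prob}
 R_p=\inf_\tau\|M-X_\tau\|_p,\qquad 1\le p<\infty,
\end{equation}
where $\tau$ runs through the $T$-valued $\F$-stopping times. In particular $R_1=\E M-V$, where $V=\sup_\tau\E X_\tau$.

G\"orgens~\cite{Gor14} solved the case $p=1$ for the $\alpha$-Brownian bridge
\begin{equation}\label{E:aBB}
 X^{(\alpha)}_t=\int_0^t\Big(\frac{1-t}{1-s}\Big)^\alpha dW_s ,
\end{equation}
using its Markov property and its scaling. We ask how close to its maximum a process can be stopped when no such structure is available. We call $X$ \emph{log-concave} if each of its finite-dimensional distributions $\mu$ satisfies
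\[ \mu(\theta A+(1-\theta)B)\ge\mu(A)^\theta\mu(B)^{1-\theta} \]
for all compact $A,B$ and $0<\theta<1$. Gaussian processes with arbitrary mean and covariance are log-concave. So are all linear images of independent uniform or exponential variables.

Our main result (Theorem~\ref{T:Main}) is that every log-concave process satisfies
\begin{equation}\label{E:Main}
 \E M-\sup_\tau\E X_\tau\le 6\sqrt{\Var M},
\end{equation}
together with a similar bound in every $L^p$. So if the height of the maximum is known in advance up to a small error, then one can stop within a multiple of that error, however uncertain the location of the maximum is.

Theorem~\ref{T:Two} turns this into a two-sided estimate. If all martingales are continuous and the conditional laws of $X$ are log-concave too, then $R_p$ is comparable to the uncertainty about $M$ that remains at one explicit time. For Gaussian processes, Theorem~\ref{T:Refl} bounds the whole lower tail of $X_\tau$, for a single randomized $\tau$, by the upper tail of $M$.

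The family~\eqref{E:aBB} shows that~\eqref{E:Main} has the right order in very different situations. For $\alpha=0$ stopping gains nothing, so $R_1=\sqrt{2/\pi}$, while $\Var M=1-2/\pi$. As $\alpha\to\infty$, both sides of~\eqref{E:Main} are of order $(\alpha\log\alpha)^{-1/2}$ (Theorem~\ref{T:Asym}). This is smaller than the largest standard deviation of the process itself, which is of order $\alpha^{-1/2}$. Gaussian maxima with this behavior are called superconcentrated~\cite{Cha14}, and~\eqref{E:Main} converts every such variance bound into a result on optimal stopping. For example, the planar discrete Gaussian free field can be stopped at bounded expected distance from its maximum, in whatever fixed order its sites are inspected.

A threshold slightly below the typical value of $M$ is of course reached with high probability. The difficulty is that the law of $M$ does not tell us what is left when the threshold is missed. Let $X_1=0$, and let $X_2$ equal $1$ with probability $1-\eps$ and $-1/\eps$ otherwise. Then $R_1=1-\eps$ and $\Var M<\eps$. Without log-concavity, \eqref{E:Main} thus fails with any constant, even for two independent variables.

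Problem~\eqref{E:Prob} has been solved for particular Markov processes. For $p=1$ these include the Brownian bridge~\cite{She69,Eks09}, the processes~\eqref{E:aBB}, and Gauss--Markov bridges~\cite{Azz25}. Brownian motion with $p=2$ was treated in~\cite{Gra01}. General comparisons of $\E M$ and $V$ are known as prophet inequalities, see~\cite{Hil92}. Bounds on $R_1$ by variances exist for martingales, in terms of the terminal value~\cite{Dub88}, and for independent variables, in terms of their number and their individual variances~\cite{Ken97}. Results on the ratio $\E M/V$ for dependent variables assume, for instance, negative dependence~\cite{Rin87}, sparse linear correlations~\cite{Imm20}, or a common additive factor~\cite{Cor26}. We are not aware of an earlier bound on $R_1$ by the fluctuation of $M$ alone.

Several ingredients of the proofs come from elsewhere. Thresholds at quantiles of $M$ go back to Samuel-Cahn~\cite{Sam84}. Paouris and Valettas~\cite{Pao18,Pao19} showed that the lower tail of a convex function of a Gaussian or log-concave vector is controlled by its variance. Our results are counterparts of theirs for $X_\tau$, which is not a convex function of $X$. The filtration in Section~\ref{S:Filt} is a form of Eldan's stochastic localization~\cite{Eld13}. The summation over conditional medians in Section~\ref{S:Lp} resembles that in~\cite{Ler10}, and balancing two costs as in Theorem~\ref{T:Two} is a device from inventory control~\cite{Lev07}. The proof of Theorem~\ref{T:Refl} uses a multiple of the F\"ollmer drift, in the spirit of~\cite{Bor00}. The static inequality behind it is of the Pr\'ekopa--Leindler type characterized in~\cite{Iva16}.

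\section{The solution of the stopping problem up to constants}

We use the following facts from~\cite{Bor74}. Log-concavity of a probability measure is preserved under affine maps, under weak limits, and under multiplication by a log-concave function followed by normalization. If $X$ is log-concave, then $\max_t|X_t|$ has a finite exponential moment. We write
\[ M_t=\max_{s\in T,\ s\ge t}X_s \]
for the largest value still available at time $t$.

\begin{theorem}\label{T:Main}
Let $X$ be log-concave. Then
\begin{enumerate}
 \item $R_1\le 6\sqrt{\Var M}$;
 \item $R_p\le 64\,\|M-c\|_p$ for all $1\le p<\infty$ and $c\in\R$.
\end{enumerate}
\end{theorem}

These bounds cannot be reversed in general, since a part of the fluctuation of $M$ may be observed before any decision is due. The next theorem removes this part.

\begin{theorem}\label{T:Two}
Let $T=[0,1]$ and suppose that all $\F$-martingales are continuous. Let $X$ be log-concave, and suppose that for every $t$ its conditional finite-dimensional distributions given $\F_t$ are almost surely log-concave. For $1\le p<\infty$ set $m_t=\E[M\mid\F_t]$ and
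\[ H_t=\E[(M-M_t)^p\mid\F_t],\qquad D_t=\E[\,|M-m_t|^p\mid\F_t],\qquad \rho=\inf\{t:H_t\ge D_t\}. \]
Then
\begin{equation}\label{E:Two}
 \tfrac12\,\|M-m_\rho\|_p\le R_p\le 129\,\|M-m_\rho\|_p .
\end{equation}
\end{theorem}

Here $H_t$ measures what has been lost by waiting, and $D_t$ measures what is still unknown about $M$. The assumptions hold for every continuous Gaussian Volterra process
\[ X_t=\mu(t)+\int_0^tK(t,s)\,dW_s, \]
with $\mu$ and $K$ deterministic, in the filtration of $W$. In particular they hold for~\eqref{E:aBB}. A version for all finite log-concave sequences is given in Remark~\ref{R:Fin}.

A \emph{randomized} stopping time may also depend on a uniform random variable that is independent of $\F$.

\begin{theorem}\label{T:Refl}
Let $X$ be Gaussian, let $0<\delta<1$, and let $b$ satisfy $\Prob(M>b)>0$. There is a randomized stopping time $\tau$ such that
\begin{equation}\label{E:Refl}
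 \Prob(X_\tau<b-r)\le \Prob(M>b)^{-\frac{1+\delta}{1-\delta}}\ \Prob(M>b+\delta r)\qquad\text{for all } r\in\R .
\end{equation}
For no $\delta$ can the exponent $(1+\delta)/(1-\delta)$ be replaced by a smaller number.
\end{theorem}

\begin{remark}[The case $\delta=1/2$]
If $\Prob(M>b)\ge1/2$, then~\eqref{E:Refl} gives
\[ \Prob(M-X_\tau>3r)\le \Prob(M>b+r)+\Prob(X_\tau<b-2r)\le 9\,\Prob(M>b+r). \]
So one stopping time inherits all upper tail bounds for $M$ at once. Theorem~\ref{T:Refl} does not extend to log-concave laws, as one sees by taking $n=1$ and $-X_1$ exponential.
\end{remark}

We now prove the three theorems in order. It suffices to prove Theorem~\ref{T:Main} for finite $T$, because the maxima over dyadic grids converge to $M$ in every $L^p$. With Theorem~\ref{T:Two} in mind we allow some initial information. In Sections~\ref{S:Filt}--\ref{S:Lp}, $\G_0$ is a $\sigma$-field such that the conditional law of $X=(X_1,\dots,X_n)$ given $\G_0$ is almost surely log-concave, and $\F_k=\G_0\vee\sigma(X_1,\dots,X_k)$.

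\subsection{A continuous filtration}\label{S:Filt}

Our rule watches the conditional probability of missing a threshold, and we need this probability not to jump. We therefore reveal each $X_k$ gradually.

On a product extension of the probability space, take independent Brownian motions $B^1,\dots,B^n$ and put $Y^k_s=sX_k+B^k_s$ for $s\ge0$. For $t=k-1+s/(1+s)$, let $\G_t$ be generated by $\G_0$, $Y^1,\dots,Y^{k-1}$ and $(Y^k_u)_{u\le s}$. Let $\G_n$ be generated by $\G_0$ and all the $Y^k$. We add the null sets throughout. Since $Y^k_s/s\to X_k$ as $s\to\infty$,
\[ \G_k=\F_k\vee\sigma(B^1,\dots,B^k),\qquad k=1,\dots,n. \]
A $(\G_t)$-stopping time with values in $\{1,\dots,n\}$ thus becomes an $\F$-stopping time when the paths of the $B^k$ are fixed. By Fubini's theorem they can be fixed so that a given expected loss does not increase. Hence we may work with $(\G_t)$.

\begin{lemma}\label{L:Filt}
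The filtration $(\G_t)_{0\le t\le n}$ is right-continuous and all its martingales are continuous. For every stopping time $\sigma$, the conditional law of $X$ given $\G_\sigma$ is almost surely log-concave.
\end{lemma}

\begin{proof}
Let $\pi_t$ be the conditional law of $X$ given $\G_t$. For $t=k-1+s/(1+s)$, Bayes' formula reads
\[ \pi_t(dx)=\frac{1}{J_s}\exp\big(x_kY^k_s-sx_k^2/2\big)\,\pi_{k-1}(dx), \]
where $J_s$ is the normalizing factor. If $\pi_{k-1}$ is log-concave, then $\pi_t$ is log-concave and weakly continuous in $t\in[k-1,k)$. By martingale convergence $\pi_t\to\pi_k$ weakly as $t\uparrow k$, so $\pi_k$ is log-concave too. By induction, $(\pi_t)$ is a continuous process of log-concave measures. Optional sampling, applied to a countable family of test functions, shows that $\pi_\sigma$ is the conditional law given $\G_\sigma$.

Given $\G_{k-1}$, the law of $(Y^k_u)_{u\le s}$ has density $J_s$ with respect to Wiener measure, and $J$ is positive and continuous. So on each compact subinterval of $[k-1,k)$ there is an equivalent measure under which $Y^k$ is a Brownian motion independent of $\G_{k-1}$. Under that measure the filtration is right-continuous and, by It\^o's representation theorem, all martingales are continuous. Both properties carry over to $\Prob$. Left-continuity at $k$ follows from martingale convergence.
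\end{proof}

\subsection{The stopping rule}\label{S:Rule}

Fix $0<\eps<\eta<1$ and set $q=\eps/\eta$. We choose a threshold that will be missed with probability at most $\eps$, and we choose a new one whenever this probability has risen to $\eta$.

Formally, let $\sigma_0=0$. On $\{\sigma_i<\infty\}$, let $k_i=\max(1,\lceil\sigma_i\rceil)$ be the first index still available, and define
\begin{align*}
 F_i(x)&=\Prob(M_{k_i}<x\mid\G_{\sigma_i}), & b_i&=\sup\{x:F_i(x)\le\eps\},\\
 Z^i_t&=\Prob(M_{k_i}<b_i\mid\G_t), & \sigma_{i+1}&=\inf\{t\in[\sigma_i,n]:Z^i_t\ge\eta\},
\end{align*}
with $\inf\emptyset=\infty$. Let $N=\sup\{i:\sigma_i<\infty\}$ be the number of changes of the threshold. Let $\tau$ be the first $k\in\{1,\dots,n\}$ such that $X_k\ge b_i$, where $i$ is the index with $\sigma_i\le k<\sigma_{i+1}$. This is a $(\G_t)$-stopping time.

\begin{lemma}\label{L:Rule}
Almost surely, the functions $F_i$ are log-concave, and
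\begin{align}
 \Prob(N\ge i+1\mid\G_{\sigma_i})&\le q &&\text{on }\{N\ge i\},\label{E:Geo}\\
 F_{i+1}(b_i)&=\eta &&\text{on }\{N\ge i+1\}.\label{E:Eta}
\end{align}
Moreover $N<\infty$, $\tau\le n$, and $X_\tau\ge b_N$.
\end{lemma}

\begin{proof}
The set of $(y,x)\in\R^n\times\R$ with $\max_{j\ge k}y_j<x$ is convex. So $F_i$ is log-concave by Lemma~\ref{L:Filt}. It is also left-continuous, whence $Z^i_{\sigma_i}=F_i(b_i)\le\eps$. Doob's inequality now gives~\eqref{E:Geo}, and therefore $N<\infty$.

If $X_k\ge b_i$ for some $k\ge k_i$, then $Z^i_t=0$ for all $t\ge k$. On $\{N\ge i+1\}$ we thus have $X_k<b_i$ whenever $k_i\le k\le\sigma_{i+1}$. Hence the rule does not stop before $\sigma_N$. It also follows that the events $\{M_{k_i}<b_i\}$ and $\{M_{k_{i+1}}<b_i\}$ coincide on $\{N\ge i+1\}$. Since $Z^i$ is continuous, we get $F_{i+1}(b_i)=Z^i_{\sigma_{i+1}}=\eta$.

On $\{N=i\}$ the indicator $Z^i_n$ is less than $\eta$, so it vanishes. Thus $M_{k_i}\ge b_i$, and the rule stops at a value of at least $b_i$.
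\end{proof}

Identity~\eqref{E:Eta} is the key point. When the threshold is changed, the old threshold is still the $\eta$-quantile of the remaining maximum. Log-concavity then limits how far below it the $\eps$-quantile can lie.

\subsection{The bound in $L^p$}\label{S:Lp}

The following statement contains Theorem~\ref{T:Main}(ii).

\begin{proposition}\label{P:Lp}
Let $1\le p<\infty$, and let $c$ be $\G_0$-measurable with $M-c\in L^p$. Then some $\F$-stopping time satisfies $\|M-X_\tau\|_p\le64\,\|M-c\|_p$.
\end{proposition}

\begin{proof}
Subtracting $c$ from every $X_k$, we may assume $c=0$. Use the rule with
\[ q=3^{-p},\qquad \eta=q/2,\qquad \eps=q^2/2=2\eta^2 . \]
On $\{N\ge i\}$ put
\[ d_i=\max(-b_i,0),\qquad r_i=\inf\{x\ge0:\Prob(M>x\mid\G_{\sigma_i})\le1/2\}. \]
For $x>r_{i+1}$ we have $F_{i+1}(x)\ge1/2$, because $M_{k_{i+1}}\le M$. By log-concavity and~\eqref{E:Eta},
\[ F_{i+1}(2b_i-x)\le \frac{F_{i+1}(b_i)^2}{F_{i+1}(x)}\le2\eta^2=\eps . \]
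Hence $b_{i+1}\ge2b_i-r_{i+1}$, and so
\begin{equation}\label{E:Rec}
 d_{i+1}\le 2d_i+r_{i+1}\qquad\text{on }\{N\ge i+1\}.
\end{equation}

Since $\Prob(M\le b_0\mid\G_0)\ge\eps$, we have $\eps d_0^p\le\E[|M|^p\mid\G_0]$. This gives
\[ \|d_0\|_p\le 9\cdot2^{1/p}\|M\|_p\le18\,\|M\|_p. \]
If $r_N>x\ge0$, then $\sup_t\Prob(M>x\mid\G_t)>1/2$. By Doob's inequality, $\Prob(r_N>x)\le2\,\Prob(M>x)$. Moreover, $\Prob(N=i\mid\G_{\sigma_i})\ge2/3$ on $\{N\ge i\}$ by~\eqref{E:Geo}. Therefore
\[ \sum_{i\ge0}\E[r_i^p;N\ge i]\le\frac32\sum_{i\ge0}\E[r_i^p;N=i]=\frac32\,\E r_N^p\le3\,\|M\|_p^p . \]

Let $\Lambda_j=\big(\sum_{i\le j}\E[d_i^p;N\ge i]\big)^{1/p}$. From~\eqref{E:Rec}, \eqref{E:Geo} and Minkowski's inequality we obtain
\[ \Lambda_{j+1}\le\|d_0\|_p+2q^{1/p}\Lambda_j+3^{1/p}\|M\|_p\le21\,\|M\|_p+\tfrac23\Lambda_j . \]
By induction $\Lambda_j\le63\,\|M\|_p$ for all $j$, and thus $\|d_N\|_p\le63\,\|M\|_p$. The claim follows from $0\le M-X_\tau\le|M|+d_N$.
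\end{proof}

\subsection{The bound by the variance}

We prove Theorem~\ref{T:Main}(i). Let $\G_0$ be trivial, assume $\E M=0$, and write $s^2=\Var M$. Use the rule with $\eps=e^{-4}$ and $\eta=e^{h-4}$, where $0<h<1$, so that $q=e^{-h}$. Put $u_i=-b_i$. We first show that
\begin{equation}\label{E:u0}
 0\le u_0\le3.3\,s .
\end{equation}

The function $g(y)=\inf\{x:\log F_0(x)>y\}$, $y<0$, is nondecreasing and convex, and $b_0=g(-4)$. If $E$ is standard exponential, then $M$ has the law of $g(-E)$. By Jensen's inequality $0=\E M\ge g(-1)\ge b_0$.

Next, $(M-b_0)^+$ has the law of $\psi(S)$, where $S=(4-E)^+$ and $\psi(z)=g(z-4)-g(-4)$. Let $\gamma=\E\psi(S)/\E S$. Since $\psi$ is convex and $\psi(0)=0$, the function $\psi(z)-\gamma z$ changes sign at most once, from negative to positive. It has mean zero under the law of $S$, and $\psi(z)+\gamma z$ is nondecreasing. The product of the two functions therefore has nonnegative mean, that is, $\E\psi(S)^2\ge\gamma^2\E S^2$. Hence
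\[ \gamma^2\Var S\le\Var\,(M-b_0)^+\le s^2 . \]
This proves~\eqref{E:u0}, because
\[ u_0\le\E(M-b_0)^+=\gamma\,\E S\le\frac{\E S}{\sqrt{\Var S}}\,s=\frac{3+e^{-4}}{\sqrt{1-8e^{-4}-e^{-8}}}\,s\le3.3\,s . \]

We turn to the later thresholds. Put $w_i=\E[M\mid\G_{\sigma_i}]$ and work on $\{N\ge i+1\}$. By~\eqref{E:Eta} and left-continuity, the concave function $\log F_{i+1}$ is finite near $b_i$. A supporting line at $b_i$ yields
\[ F_{i+1}(x)\le\min\big(1,\eta e^{\lambda(x-b_i)}\big),\qquad x\in\R, \]
where $\lambda>0$ because $F_{i+1}(x)\to1$ as $x\to\infty$. It follows that $0\le b_i-b_{i+1}\le h/\lambda$. The right-hand side of the display is a distribution function with mean $b_i+(3-h)/\lambda$. As $M\ge M_{k_{i+1}}$, this mean is at most $w_{i+1}$. Eliminating $\lambda$, we find
\begin{equation}\label{E:Inc}
 0\le u_{i+1}-u_i\le a\,(u_i+w_{i+1}),\qquad a=\frac{h}{3-h}.
\end{equation}

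In particular $u_i\ge0$, and
\[ \E[u_{i+1};N\ge i+1]\le(1+a)q\,\E[u_i;N\ge i]+a\,\E[|M|;N\ge i+1]. \]
Since $(1+a)q\le e^{a-h}<1$ and $\E[|M|N]<\infty$, the terms $\E[u_i;N\ge i]$ are summable. Thus $\E u_N<\infty$. By~\eqref{E:Geo},
\[ \sum_{i\ge0}\E[u_i;N\ge i+1]\le\frac{q}{1-q}\sum_{i\ge0}\E[u_i;N=i]\le\frac{\E u_N}{h} \]
and $\E N^2\le q(1+q)/(1-q)^2\le2/h^2$. Consequently
\[ \sum_{i\ge0}\E[w_{i+1};N\ge i+1]=\E[MN]\le\frac{\sqrt2\,s}{h}. \]
Summing~\eqref{E:Inc} now gives $\E u_N\le u_0+(\E u_N+\sqrt2\,s)/(3-h)$. By Lemma~\ref{L:Rule} and~\eqref{E:u0},
\[ R_1\le\E u_N\le\frac{3.3\,(3-h)+\sqrt2}{2-h}\,s . \]
The factor tends to a number below $5.7$ as $h\searrow0$. This completes the proof of Theorem~\ref{T:Main}.\qed

\subsection{The two-sided estimate}

We prove Theorem~\ref{T:Two}. We take $H$ and $D$ to be the optional projections of $(M-M_t)^p$ and $|M-m_t|^p$. These two processes are continuous and have square integrable suprema. Their piecewise linear interpolations have continuous projections, since all martingales are continuous. By Doob's inequality these projections converge uniformly in probability, so $H$ and $D$ are continuous. As $H_0=0$ and $D_1=0$, we conclude that $\rho\le1$ and
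\begin{equation}\label{E:Bal}
 H_\rho=D_\rho .
\end{equation}

Let $\tau$ be a stopping time and put $\ell=\E[(M-X_\tau)^p\mid\F_\rho]$. On $\{\tau\le\rho\}$ the variable $X_\tau$ is $\F_\rho$-measurable. There $|m_\rho-X_\tau|^p\le\ell$ by Jensen's inequality, and so $D_\rho\le2^p\ell$. On $\{\tau>\rho\}$ we have $M-X_\tau\ge M-M_\rho$, and so $\ell\ge H_\rho=D_\rho$. Taking expectations proves the lower bound in~\eqref{E:Two}.

For the upper bound, fix a grid $0=t_1<\dots<t_n=1$ and finite-valued stopping times $\rho_j\downarrow\rho$. By assumption, the conditional law of $(X_{t_k\vee\rho_j})_{k\le n}$ given $\F_{\rho_j}$ is log-concave. By reverse martingale convergence and continuity of $X$, these laws converge weakly, almost surely, to the conditional law of $(X_{t_k\vee\rho})_{k\le n}$ given $\F_\rho$. That law is therefore log-concave.

Apply Proposition~\ref{P:Lp} to this vector, with $\G_0=\F_\rho$ and $c=m_\rho$. If $\nu$ is the resulting index, then $t_\nu\vee\rho$ is an $\F$-stopping time. As the mesh tends to zero, $\max_kX_{t_k\vee\rho}\to M_\rho$ in $L^p$. Hence
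\[ R_p\le\|M-M_\rho\|_p+64\,\|M_\rho-m_\rho\|_p\le65\,\|M-M_\rho\|_p+64\,\|M-m_\rho\|_p . \]
The last two norms are equal by~\eqref{E:Bal}.\qed

\begin{remark}[The case of finite $T$]\label{R:Fin}
Estimate~\eqref{E:Two} holds for every log-concave sequence $X_1,\dots,X_n$ in its natural filtration, if $m$, $H$, $D$ and $\rho$ are defined in the filtration $(\G_t)$ of Section~\ref{S:Filt} with $\G_0$ trivial. Now $D$ is continuous, while $H$ is left-continuous and can only jump upwards, immediately after an integer time. So $H_\rho\le D_\rho$, and $D_\rho\le H_{\rho+}$ if $\rho<n$. The first inequality is all that the upper bound uses, with Lemma~\ref{L:Filt} providing log-concavity given $\G_\rho$. The second suffices for the lower bound, since $X_\tau\le M_{\lfloor\rho\rfloor+1}$ on $\{\tau>\rho\}$.
\end{remark}

\subsection{The Gaussian case}

We prove Theorem~\ref{T:Refl}, first for $T=\{1,\dots,n\}$. The idea is to add an adapted drift that forces the maximum above $b$. The drift is chosen so that $1+\delta$ times the same drift still produces a law with bounded density.

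Let $B$ be a Brownian motion on $[0,n]$ with filtration $\F^B$. By Gram--Schmidt orthogonalization, $X$ has the law of $(\Xi_k(B))_{k\le n}$, where
\[ \Xi_k(w)=\mu_k+\sum_{j\le k}a_{kj}(w_j-w_{j-1}), \]
and $a_{kj}=0$ for all $k$ whenever $a_{jj}=0$. Put
\[ A=\{\max_k\Xi_k(B)>b\},\qquad z_t=\Prob(A\mid\F^B_t),\qquad \zeta_m=\inf\{t\le n:z_t\le1/m\} \]
for integers $m>1/z_0$. The events $\{\zeta_m=\infty\}$ increase to $A$, up to a null set. Before the first zero of $z$ we can write $dz_t=z_tv_t\,dB_t$. With $\kappa=1/(1-\delta)$ and $I_t=\int_0^tv_s^2\,ds$, define there
\[ L_t=\Big(\frac{z_t}{z_0}\Big)^{\kappa}e^{-\kappa(\kappa-1)I_t/2},\qquad L'_t=\Big(\frac{z_t}{z_0}\Big)^{1-\kappa}e^{-\kappa(\kappa-1)I_t/2}, \]
and set $L_t=0$ once $z$ has reached zero. By It\^o's formula,
\[ dL_t=\kappa L_tv_t\,dB_t,\qquad dL'_t=(1-\kappa)L'_tv_t\,dB_t . \]
Stopped at $\zeta_m$, both processes are bounded martingales. Since $L\le z_0^{-\kappa}$ and $L_{t\wedge\zeta_m}\to L_t$, the process $L$ is itself a martingale. So $d\Q=L_n\,d\Prob$ defines a probability measure, and $\Q(A)=1$. On $A$ set
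\[ W_t=B_t-\kappa\int_0^tv_s\,ds,\qquad Y_t=B_t+(\kappa-1)\int_0^tv_s\,ds=(1+\delta)B_t-\delta W_t . \]

By Girsanov's theorem, $W$ is an $\F^B$-Brownian motion under $\Q$. Likewise, the process $B_t+(\kappa-1)\int_0^{t\wedge\zeta_m}v_s\,ds$ is a Brownian motion under $L'_{n\wedge\zeta_m}\,d\Prob$. On $\{\zeta_m=\infty\}$ this process equals $Y$, and $z_n=1$, so that $L_n=z_0^{1-2\kappa}L'_n$. For every Borel set $\Gamma$ of paths we obtain
\begin{equation}\label{E:Dens}
 \Q(Y\in\Gamma)=\lim_{m\to\infty}z_0^{1-2\kappa}\,\E[L'_n;\,Y\in\Gamma,\ \zeta_m=\infty]\le z_0^{1-2\kappa}\,\Prob(B\in\Gamma).
\end{equation}
Here $z_0=\Prob(M>b)$ and $2\kappa-1=(1+\delta)/(1-\delta)$.

Let $\tau=\min\{k:\Xi_k(B)>b\}$, which is $\Q$-almost surely at most $n$. If $\Xi_\tau(W)<b-r$, then
\[ \Xi_\tau(Y)=(1+\delta)\,\Xi_\tau(B)-\delta\,\Xi_\tau(W)>b+\delta r . \]
Together with~\eqref{E:Dens}, this proves~\eqref{E:Refl} under $\Q$ for the process $X'=\Xi(W)$, which has the law of $X$.

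The conditional law of $X'$ given $\F^B_k$ depends only on $X'_1,\dots,X'_k$. Hence $\Q(\tau\le k\mid X')=\phi_k(X'_1,\dots,X'_k)$ for some Borel function $\phi_k$. With an independent uniform variable $U$, the randomized stopping time $\min\{k:\phi_k(X_1,\dots,X_k)\ge U\}$ has the same joint law with $X$ as $\tau$ has with $X'$. This settles the finite case.

For $T=[0,1]$, let $\tau_j$ be the stopping time obtained on the $j$th dyadic grid, for $j$ large. The maximum over the grid is at most $M$, and it exceeds $b$ with probability increasing to $\Prob(M>b)$. By the compactness theorem of Baxter and Chacon~\cite{Bax77}, there is a randomized stopping time $\tau$ such that $(X,\tau_j)\to(X,\tau)$ in law along a subsequence. Then $X_{\tau_j}\to X_\tau$ in law, and~\eqref{E:Refl} follows because $(-\infty,b-r)$ is open.

Finally, suppose that~\eqref{E:Refl} always holds with an exponent $a$. Take $n=1$, a standard normal $X_1$, and $b=(1-\delta)r$. With $\Phi$ the normal distribution function, we get
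\[ \Phi(-\delta r)\,\Phi(-(1-\delta)r)^a\le\Phi(-r). \]
Taking logarithms and letting $r\to\infty$ gives $\delta^2+a(1-\delta)^2\ge1$, that is, $a\ge(1+\delta)/(1-\delta)$.\qed

\section{Asymptotic behavior of the $\alpha$-Brownian bridge}

We return to $X=X^{(\alpha)}$ in the filtration of $W$, and write $V(\alpha)$ for its stopping value. The limit $\alpha\searrow0$ was analyzed in~\cite{Gor14}. We treat the other end of the family, where the difference between the fluctuation of $M$ and that of the process becomes visible.

\begin{theorem}\label{T:Asym}
Fix $1\le p<\infty$. As $\alpha\to\infty$,
\begin{enumerate}
 \item $R_p$ and $\sqrt{\Var M}$ are bounded above and below by positive multiples of $(\alpha\log\alpha)^{-1/2}$;
 \item $\alpha V(\alpha)^2=\log\alpha-\frac12\log\log\alpha+O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\beta=2\alpha-1$ and $1-t=e^{-2u/\beta}$. From~\eqref{E:aBB} we get $\sqrt\beta\,X_t=e^{-u/\beta}U_u$, where $U$ is the Ornstein--Uhlenbeck process with $dU=-U\,du+\sqrt2\,dB$ and $U_0=0$. We use the time scale $u$ from now on.

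The stationary version $\bar U$ has the following two properties \cite[Chapter~12]{Lea83}:
\begin{gather}
 \Prob\big(\max\nolimits_{[0,1]}\bar U>y\big)\le Cye^{-y^2/2}\qquad\text{for }y\ge1,\label{E:P1}\\
 \Prob\big(\max\nolimits_{[0,S]}\bar U\le y\big)\to e^{-\theta/\sqrt{2\pi}}\qquad\text{if }y\to\infty\text{ and }Sye^{-y^2/2}\to\theta\in(0,\infty).\label{E:P2}
\end{gather}
We may write $\bar U_u=U_u+e^{-u}\bar U_0$ with $\bar U_0$ symmetric and independent of $U$. So~\eqref{E:P1} holds for $U$ on every interval of length one, with $2C$ in place of $C$. Independent copies of the diffusion meet almost surely, so by coupling~\eqref{E:P2} also holds for any fixed starting point.

Define $b$ by $be^{b^2/2}=\beta$, and let $S=\beta/b^2$, so that $Sbe^{-b^2/2}=1$. Set
\[ \Theta_u=b\,(e^{-u/\beta}U_u-b),\qquad \xi_v=\sup_{u\ge vS}\Theta_u . \]
Then $\xi_0=b(\sqrt\beta M-b)$ and $b\sqrt\beta\sim2\sqrt{\alpha\log\alpha}$. Throughout, $\alpha$ is large.

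Let $x\ge-1$ and $v\ge0$. If $\Theta_u>x$ for some $u\in[vS+j,vS+j+1]$, then
\[ U_u>\Big(b+\frac xb\Big)\Big(1+\frac{vS+j}{\beta}\Big)\ge b+\frac{x_j}{b},\qquad x_j=x+\frac v2+\frac{j}{2S}. \]
By~\eqref{E:P1}, this has probability at most $C'S^{-1}e^{-x_j/2}$. Summing over $j\ge0$ gives
\begin{equation}\label{E:Up}
 \Prob(\xi_v>x)\le C''e^{-x/2-v/4}.
\end{equation}

Now fix $v,x,K\ge0$. We have $\xi_v>x$ as soon as $U$ exceeds $y=(b+x/b)e^{(v+1)/b^2}$ on $[vS,(v+1)S]$. Here $Sye^{-y^2/2}\to e^{-(x+v+1)}$. By~\eqref{E:P2}, the Markov property and monotonicity in the starting point, there is $c(v,x)>0$ such that, for large $\alpha$,
\begin{equation}\label{E:Low}
 \Prob(\xi_v>x\mid\F_{vS})\ge c(v,x)\qquad\text{on }\{U_{vS}\ge-K\}.
\end{equation}

Let $c_0=c(0,0)$. By~\eqref{E:Up} we can fix $K>0$ with $\Prob(\xi_0>K)+\Phi(-K)\le c_0/4$. The distribution function $G$ of $\xi_0$ is log-concave, with $G(0)\le1-c_0$ and $G(K)\ge1-c_0/4$. Hence
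\[ G(-x)\le\Big(\frac{1-c_0}{1-c_0/4}\Big)^{x/K},\qquad x\ge0 . \]
Together with~\eqref{E:Up}, this shows that every moment of $\xi_0$ stays bounded. The upper bounds in~(i) follow, the one for $R_p$ by Theorem~\ref{T:Main}(ii). We also get
\[ \sqrt\beta\,V(\alpha)=\sqrt\beta\,(\E M-R_1)=b+O(1/b). \]
Since $b^2=2\log\alpha-\log\log\alpha+O(1)$, this proves~(ii).

For the lower bounds, use~\eqref{E:Up} to fix $v$ with $\Prob(\xi_v>-1)\le c_0/8$. The event
\[ A=\Big\{0\le\max_{u\le vS}\Theta_u\le K,\quad U_{vS}\ge-K,\quad \Prob(\xi_v>-1\mid\F_{vS})\le\tfrac12\Big\} \]
belongs to $\F_{vS}$. Since $\Var U_{vS}\le1$, a union bound and Markov's inequality give
\[ \Prob(A)\ge\Prob(\xi_0>0)-\Prob(\xi_0>K)-\Phi(-K)-3\,\Prob(\xi_v>-1)\ge 3c_0/8 . \]
Let $\tau$ be any stopping time. On $A\cap\{\tau\le vS\}$ we have $\xi_0-\Theta_\tau\ge1$ whenever $\xi_v>K+1$. By~\eqref{E:Low} this has conditional probability at least $c(v,K+1)$. On $A\cap\{\tau>vS\}$ we have $\xi_0-\Theta_\tau\ge1$ whenever $\xi_v\le-1$, which has conditional probability at least $1/2$. Thus $b\sqrt\beta\,R_1$ is bounded away from zero. As $R_p\ge R_1$ and $\sqrt{\Var M}\ge R_1/6$, the proof of~(i) is complete.
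\end{proof}

\section{Examples and discussion}

Let $X$ be the discrete Gaussian free field on an $L\times L$ box of $\mathbb Z^2$ with zero boundary values, with the sites listed in any fixed order. The expected maximum is of order $\log L$, and a single value in the bulk has standard deviation of order $\sqrt{\log L}$. Ding~\cite{Din13} proved that $\Var M$ is bounded in $L$. By Theorem~\ref{T:Main}, $R_1$ and $R_2$ are bounded uniformly in $L$ and in the order of inspection.

Next let $X=A\xi$, where $A$ is a matrix and $\xi$ has independent coordinates. For nonnegative $A$ and $\xi$ of arbitrary law, the best general bound on $\E M/V$ grows with the number of nonzero entries in the rows and columns of $A$~\cite{Imm20}. If the coordinates of $\xi$ are log-concave, then~\eqref{E:Main} holds for every $A$. In particular, $V/\E M\to1$ along any sequence of such models with $\sqrt{\Var M}=o(\E M)$.

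We have not determined the best constants in Theorems~\ref{T:Main} and~\ref{T:Two}. For the Brownian bridge, $\E M=\sqrt{\pi/8}$ and $\Var M=1/2-\pi/8$, while $V(1)\approx0.369$ by~\cite{She69,Eks09}. Hence $R_1/\sqrt{\Var M}\approx0.79$. For Brownian motion the same ratio equals $\sqrt{2/(\pi-2)}>1.32$. The best constant in~\eqref{E:Main} therefore lies between $1.32$ and $6$.

\end{document}
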